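# Online Learning of Independent Cascade Models with Node-level Feedback and Arbitrary Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online influence maximization for Independent Cascade (IC) models in which influence takes a random time to cross each edge and only the activation times of nodes are observed. Known $\sqrt T$ regret bounds for node-level feedback in IC models require every delay to be exactly one step. We allow unknown, edge-specific delay laws with no parametric form, smoothness or tail condition. On any directed graph with $n$ nodes and $d$-dimensional edge features, we obtain regret $\tilde{\mathcal O}(nd\sqrt T)$ plus a term of order $T^{1/3}$ with a polynomial coefficient. For general families of seed sets, the leading term is optimal up to logarithms even when the delays are known. The regret remains polynomial times $\sqrt T$ when the delays entering a node are arbitrarily dependent. The proofs rest on a finite-sample confidence ellipsoid whose radius does not depend on the delay laws.

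## 1 Introduction

This paper concerns the IC model (Kempe et al. 2003) when the learner sees when each node becomes active, but not which edge caused the activation or how long that edge took.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $n\ge2$ nodes and $m\ge1$ edges. In a cascade, each edge $e$ is *live* independently with probability
$$p_e=1-\exp(-x_e^\top\theta^*),$$
where the feature $x_e\in\mathbb R^d$ is known and $\theta^*$ is not. A live edge has a random delay $\tau_e\in(0,\infty)$, and any other edge has $\tau_e=\infty$. Given a seed set $S$, the activation time $t_v$ is the length of a shortest path from $S$ to $v$. The final set is $A=\{v:t_v<\infty\}$. The expected reward $f(S,\theta^*)=\mathbb E|A|$ is the usual IC influence and does not depend on the delays.

In each of $T$ rounds, the learner chooses $S$ from a feasible family $\mathcal S$, such as all sets of at most $K$ nodes. It then observes $(t_v)_{v\in\mathcal V}$ for a fresh cascade. This is *node-level feedback*.

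Yang and Truong (2021) gave a confidence ellipsoid and an $\tilde{\mathcal O}(\sqrt T)$ regret bound for the case $\tau_e\in\{1,\infty\}$. One of their motivating examples is a streaming platform, where a viewer acts days after being influenced, so that any earlier film may be the cause. That example lies outside the case they analyze, because its ambiguity comes from an unknown delay. Purchases, reposts and infections are delayed in the same way.

Unit delays are central to the existing analysis. They tell the learner which parents attempted to activate a node at each step, so every step is a Bernoulli observation with a known feature. With unknown delays, the set of attempting parents is hidden too, and the likelihood contains an unknown distribution function for every edge. We ask whether node-level feedback still permits learning at the edge-level rate $\sqrt T$, with polynomial dependence on the network.

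**Contributions and Paper Organization.** We answer this question affirmatively. Let $B$ bound the total rate $\sum_u x_{uv}^\top\theta^*$ entering any node.

First, we construct a confidence ellipsoid for $\theta^*$ whose radius does not involve the delay laws (Theorem 3.1). The likelihood is replaced by an estimating operator that is monotone on every sample path.

Second, we give an algorithm (Theorem 4.1) whose regret for independent delays is
$$\tilde{\mathcal O}\big(nd\sqrt T+n^2mB^3d^{13/6}\,T^{1/3}\big).$$
If the delays entering each node have an arbitrary joint law, its regret is $\tilde{\mathcal O}(n^2mB^2d^2\sqrt T)$. It makes $\tilde{\mathcal O}(d)$ calls to the kind of offline oracle used in earlier work. For general seed families, regret $\Omega(nd\sqrt T)$ is unavoidable even with unit delays (Proposition 4.1). Ignorance of independent delay laws therefore costs only logarithmic factors in the leading term.

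Section 2 reviews related work. Section 3 builds the confidence ellipsoid, Section 4 presents the algorithm and its regret, and Section 5 concludes. Technical lemmas are proved in the Appendix.

## 2 Literature Reviews

Under edge-level feedback the learner sees which edges are live, so delays play no role. Wen et al. (2017) and Wang and Chen (2017) obtain $\sqrt T$ regret in that setting. Node-level feedback was proposed by Vaswani et al. (2015), and Li et al. (2020) obtained $\sqrt T$ regret for the Linear Threshold model.

For the IC model, the bound of Yang and Truong (2021) grows with $1/(\kappa p_{\min}^2)$. Here $p_{\min}$ is the smallest edge probability and $\kappa$ is a curvature constant that can be exponentially small in $B$. Zhang et al. (2022) obtain $\tilde{\mathcal O}(n^{7/2}e^B\sqrt T)$ with one parameter per edge, and they ask whether the factor $e^B$ (their $1/\gamma$) can be removed. Both papers assume unit delays. In the setting of Zhang et al., our leading term is $\tilde{\mathcal O}(nm\sqrt T)$, and $B$ enters polynomially in the other term.

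Delays have mainly been studied offline. Goyal et al. (2010) share credit among earlier neighbors heuristically. Gomez-Rodriguez et al. (2011) fit parametric delay laws, and Daneshmand et al. (2014) prove recovery guarantees for that approach under an incoherence condition. Du et al. (2012) use kernel expansions. Netrapalli and Sanghavi (2012) show that the log-likelihood stays concave for bounded integer delays, with one parameter per edge and lag. Their sample bounds are for unit delays. Kenah (2013) estimates a common delay law nonparametrically from epidemic data.

Chen et al. (2012) maximize influence when the delay model is known. Pedramfar and Aggarwal (2023) study submodular bandits whose rewards arrive in later rounds, which is a different notion of delay. We know of no earlier bound of the form $\mathrm{poly}(n,d,B)\sqrt T$ on the regret against the best seed set under node-level feedback with unknown delay laws.

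## 3 Confidence Ellipsoid under Unknown Delays

This section describes each node by its cumulative hazard, as in additive hazard regression (Aalen 1989). It then derives an estimator from an inequality between any two hazards.

### 3.1 Assumptions and Preliminaries

Write $x(A,v)=\sum_{u\in A:(u,v)\in\mathcal E}x_{uv}$ and $\|z\|_{\mathbf M}^2=z^\top\mathbf Mz$.

**Assumption 3.1.** We have $\|x(A,v)\|\le1$ for all $A$ and $v$. The parameter $\theta^*$ lies in a known compact convex set $\Theta$. There are known $B,L\ge1$ such that every $\theta\in\Theta$ satisfies $\|\theta\|\le L$, $x_e^\top\theta\ge0$ for all $e$, and $x(\mathcal V,v)^\top\theta\le B$ for all $v$.

The model with one parameter per edge is the case $d=m$, $L=nB$. Throughout, $C$ denotes an absolute constant that may change between lines, and $\tilde{\mathcal O}$ hides powers of $\log(nLT)$.

**Assumption 3.2.** The delays are strictly positive, the events $\{\tau_e<\infty\}$ are independent with probabilities $p_e$, and one of the following holds.

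- **(I)** The variables $\tau_e$, $e\in\mathcal E$, are independent.
- **(II)** The vectors $(\tau_{uv})_u$, $v\in\mathcal V$, are independent.

The laws are otherwise unrestricted. They may have atoms and need not have moments. Case (II) contains Case (I). It also covers the streaming example, where one reaction time is added to all edges entering a node.

**Cumulative hazards.** Fix a cascade and a node $v\notin S$. Let $t_u^{-v}$ be the activation time of $u$ when $v$ is deleted from the graph. Let $\mathcal F_v$ be the $\sigma$-field generated by $S$ and the delays of the edges not entering $v$. Then $t_v=\min_u(t_u^{-v}+\tau_{uv})$. For finite $t$, define the lag vector
$$s(t)=\big((t-t_u^{-v})_+\big)_{u:(u,v)\in\mathcal E}.$$
For a law $F$ of $(\tau_{uv})_u$, put $\bar F(s)=F(\tau_{uv}>s_u\text{ for all }u)$. If $F_v^*$ is the true law, positivity of the delays gives
$$\mathbb P(t_v>t\mid\mathcal F_v)=e^{-\Lambda^*(t)},\qquad \Lambda^*(t):=-\log\bar F_v^*(s(t)).\tag{3.1}$$

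We have $t_u^{-v}<t_v$ if and only if $t_u<t_v$, and in that case $t_u^{-v}=t_u$. Hence $s(t)$ is observed for all finite $t\le t_v$.

A *hazard* is a nonnegative measure on $(0,\infty]$ of mass at most $B$. For any signed measure $\Lambda$ we write $\Lambda(t)=\Lambda((0,t])$ and $\Delta\Lambda(t)=\Lambda(\{t\})$. Thus $\Lambda^*$ is a hazard with no atom at $\infty$.

**Residuals.** Let $Y=\mathbf 1\{t_v<\infty\}$. The exposure window of $v$ is $I=(0,t_v)$ if $Y=1$, and $I=(0,\infty]$ otherwise. Put $b(a)=a/(e^a-1)$, with $b(0)=1$. On $[0,\infty)$ we have $0<b\le1$ and $-\tfrac12\le b'\le0$. For a hazard $\Lambda$ and a bounded test function $\phi$, define
$$R(\Lambda,\phi)=\int_I\phi\,d\Lambda-Y\,\phi(t_v)\,b\big(\Delta\Lambda(t_v)\big).$$

**Lemma 3.1.** *If $\phi$ is bounded and determined by $\mathcal F_v$, then $\mathbb E[R(\Lambda^*,\phi)\mid\mathcal F_v]=0$.*

**Lemma 3.2.** *Let $\Lambda,\Lambda'$ be hazards, let $D=\Lambda'-\Lambda$, and let $\bar D$ be the mass that $D$ gives to $I$. Let $\Psi\ge0$ be convex, with $\Psi(0)=0$ and Lipschitz derivative $\psi$. For every value of $t_v$,*
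$$R(\Lambda',\psi(D))-R(\Lambda,\psi(D))\ \ge\ \tfrac12\Psi(\bar D).$$
*If $\Psi(y)=y^2/2$, the term $\frac12\sum_{t\in I}\Delta D(t)^2$ may be added to the right side.*

The idea behind Lemma 3.2 is to test with the *cumulative* error $D(t)$. In the absence of atoms, $\int_I D\,dD=\bar D^2/2$, whatever the timing. Cumulative errors have bounded variation, so they form a small class of tests even when the delay laws are rough. The two lemmas are proved in Appendices A.1 and A.2.

### 3.2 Estimation

The data are $2N$ independent cascades. Their seed sets are all equal, or are i.i.d. and independent of the delays. A sum $\sum_{i,v}$ runs over the last $N$ cascades and their non-seed nodes. We suppress the indices $i,v$ on the summands. We define a class $\mathcal H$ of candidates $h$, each of which induces hazards $\Lambda^h$.

**Case (I).** Let $\Gamma_{uv}$ consist of $\infty$ and all values $t_v-t_u$ with $t_u<t_v<\infty$ in the first $N$ cascades. A candidate is $h=(\theta,(H_e)_e)$, where $\theta\in\Theta$ and $H_e$ is a nonnegative measure on $\Gamma_e$ of mass $x_e^\top\theta$. The hazard $\Lambda^h$ of $v$ is the sum, over parents $u$ with $t_u^{-v}<\infty$, of $H_{uv}$ shifted right by $t_u^{-v}$. We take $\psi(y)=y$.

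**Case (II).** A candidate is $h=(\theta,(F_v)_v)$ with $\theta\in\Theta$. Each $F_v$ is a law of positive delays under which the events $\{\tau_{uv}<\infty\}$ are independent with probabilities $1-\exp(-x_{uv}^\top\theta)$. We set $\Lambda^h(t)=-\log\bar F_v(s(t))$, with no atom at $\infty$. We take $\psi(y)=\max\{-1,\min\{y,1\}\}$.

In both cases,
$$\Lambda^h\text{ gives }I\text{ the mass }x(A,v)^\top\theta\quad\text{whenever }v\notin A.\tag{3.2}$$
Define
$$\operatorname{gap}(h)=\sup_{h'\in\mathcal H}\sum_{i,v}R\big(\Lambda^h,\psi(\Lambda^h-\Lambda^{h'})\big)\ \ge0 .$$
This uses the hazards only up to time $t_v$, so it is a function of the data. Our estimator $\hat\theta$ is the first component of any $\hat h$ with $\operatorname{gap}(\hat h)\le\inf_h\operatorname{gap}(h)+1$. Suprema and selections are over standard Borel spaces, and we take universally measurable versions.

In Case (I), $\mathcal H$ is a compact convex set of dimension at most $d+m(N+1)$, and $\Lambda^h$ is linear in $h$. The equation $\operatorname{gap}(h)=0$ is then a variational inequality with a Lipschitz operator. It has a solution (Hartman and Stampacchia 1966), so $\operatorname{gap}(\hat h)\le1$. The operator is monotone by Lemma 3.2. Hence the extragradient method finds such an $\hat h$ with polynomially many projections onto $\mathcal H$ (Monteiro and Svaiter 2010).

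### 3.3 Confidence Ellipsoid

We measure the error with the matrix of nodes that were never activated,
$$\mathbf W=\sum_{i=N+1}^{2N}\ \sum_{v\notin A_i}x(A_i,v)\,x(A_i,v)^\top .$$

**Comparisons with closest works.**

- Yang and Truong (2021) use the matrix of *successful* hyper-edges. It cannot be formed here, since we do not know which attempts had arrived when a node became active. A node that stays inactive has resisted all its active parents, whatever the delays.
- Juditsky et al. (2020) estimate discrete-time interacting processes by monotone variational inequalities, and we borrow that principle. Their model has a fixed memory length, and their error bound involves the conditioning of the design over all lags. Our operator needs neither.
- Although $\mathbf W$ depends only on final sets, the activation times are indispensable. Take a seed $o$ and edges $(o,u),(o,v),(u,v),(v,u)$ with four free positive rates. The law of $A$ has three degrees of freedom, so two different parameters give the same law. Yet $\mathbf W/N$ has a positive definite limit. No estimator based on final sets can satisfy the theorem below.

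**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\delta\in(0,1)$ and $\iota\ge\log(2nN/\delta)$. With probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_{\mathbf W}^2\le r(N):=\begin{cases}C_0\,mB^3\iota^2N^{1/3}&\text{in Case (I)},\\ C_0\,mB^2\iota^3N^{1/2}&\text{in Case (II)},\end{cases}$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* **Case (I).** Let $H_e^*$ be the measure on $(0,\infty)$ with $H_e^*(s)=-\log\mathbb P(\tau_e>s)$. It has mass $x_e^\top\theta^*$. By independence, $\Lambda^*$ is the sum of the shifted measures $H^*_{uv}$. Obtain $\tilde H_e$ by moving the mass of $H_e^*$ at each $s$ to the smallest point of $\Gamma_e$ that is at least $s$. Then $\tilde h=(\theta^*,(\tilde H_e)_e)$ belongs to $\mathcal H$. Define
$$\varepsilon=\sup_{t\le t_v}|\Lambda^{\tilde h}(t)-\Lambda^*(t)|,\qquad Q(D)=\bar D^2+\frac1B\int_I(\Delta D)^2\,d\Lambda^*.$$
The next two lemmas are proved in Appendices A.3 and A.4.

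**Lemma 3.3.** *With probability at least $1-\delta/2$, $\ \sum_{i,v}\varepsilon\le CmB\iota^2$.*

**Lemma 3.4.** *With probability at least $1-\delta/2$, for all $h\in\mathcal H$ and $D=\Lambda^h-\Lambda^{\tilde h}$,*
$$-\sum_{i,v}R(\Lambda^*,D)\le\frac18\sum_{i,v}Q(D)+CmB^3\iota N^{1/3}.$$

Take $D=\Lambda^{\hat h}-\Lambda^{\tilde h}$ and $\mu=\Lambda^{\tilde h}-\Lambda^*$. We have $|D(t)|\le B$, and $D$ has total variation at most $2B$. By Fubini's theorem,
$$\Big|\int_ID\,d\mu\Big|=\Big|\int_I\mu(I\cap[s,\infty])\,dD(s)\Big|\le4B\varepsilon .$$
Since $b$ is $\frac12$-Lipschitz and $|\Delta\mu(t_v)|\le2\varepsilon$, it follows that $|R(\Lambda^{\tilde h},D)-R(\Lambda^*,D)|\le5B\varepsilon$.

Also $Q(D)\le\bar D^2+\sum_{t\in I}\Delta D(t)^2$. Lemma 3.2 and $\operatorname{gap}(\hat h)\le1$ therefore give
$$\frac14\sum_{i,v}Q(D)\le\sum_{i,v}\big[R(\Lambda^{\hat h},D)-R(\Lambda^{\tilde h},D)\big]\le1-\sum_{i,v}R(\Lambda^*,D)+5B\sum_{i,v}\varepsilon .$$
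By Lemmas 3.3 and 3.4, $\sum_{i,v}Q(D)\le CmB^3\iota^2N^{1/3}$. By (3.2), $\bar D=x(A,v)^\top(\hat\theta-\theta^*)$ for $v\notin A$. Hence $\|\hat\theta-\theta^*\|^2_{\mathbf W}\le\sum_{i,v}Q(D)$, as required.

**Case (II).** Here the true model $h^*$ is itself a candidate. Appendix A.5 proves the following.

**Lemma 3.5.** *With probability at least $1-\delta$, $\ \operatorname{gap}(h^*)\le CmB\iota^3\sqrt N$.*

Let $D=\Lambda^{\hat h}-\Lambda^*$ and $\Psi(y)=\int_0^y\psi$. Since $\psi$ is odd, Lemma 3.2 gives
$$\frac12\sum_{i,v}\Psi(\bar D)\le\sum_{i,v}\big[R(\Lambda^{\hat h},\psi(D))+R(\Lambda^*,\psi(-D))\big]\le\operatorname{gap}(\hat h)+\operatorname{gap}(h^*)\le2\operatorname{gap}(h^*)+1 .$$
For $|y|\le B$ we have $\Psi(y)\ge y^2/(2B)$. The claim follows from (3.2) and Lemma 3.5. ∎

The theorem needs no lower bound on edge probabilities and no eigenvalue condition. It also applies to passively collected cascades, under any distribution of seed sets.

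## 4 Online Learning with Unknown Delays

We now turn Theorem 3.1 into a regret bound.

### 4.1 Challenges in Algorithm Design and Analysis

- **Edges cannot be explored one at a time.** With unit delays, seeding $u$ alone and watching the first step reveals the outcome of $(u,v)$. Both earlier node-level IC algorithms begin this way. With unknown delays, a longer path may reach $v$ at the same time as that edge, or sooner.
- **The radius $r(N)$ grows polynomially.** Theorem 3.1 gives errors of order $N^{-1/3}$ or $N^{-1/4}$. A standard optimistic analysis would then give regret of order $T^{2/3}$ or $T^{3/4}$.
- **The reward is nonlinear.** Its mean can be measured to accuracy $N^{-1/2}$, but a nonlinear constraint from one seed set need not transfer to the exponentially many others.

We use Theorem 3.1 only to make the reward nearly linear in $\theta$. Its slow error then enters *squared*, and the observed reward supplies a linear constraint at the fast rate. This follows the logic of one-step estimation in semiparametric statistics (Bickel 1982). Eliminating models by the gap between predicted and observed reward follows Jiang et al. (2017). Updating only when a determinant doubles follows Abbasi-Yadkori et al. (2011).

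### 4.2 Assumptions and Preliminaries

Like Li et al. (2020), Yang and Truong (2021) and Zhang et al. (2022), we use an oracle that optimizes over seeds and parameters together.

**Assumption 4.1.** For some $\alpha\in(0,1]$, given a nonempty intersection $\mathcal C$ of $\Theta$ with an ellipsoid, an oracle returns $(S,\tilde\theta)\in\mathcal S\times\mathcal C$ with $f(S,\tilde\theta)\ge\alpha\max_{\mathcal S\times\mathcal C}f$.

The assumption is purely computational, since an exact maximizer always exists. An oracle that succeeds with probability $\beta$ can be repeated $\mathcal O(\beta^{-1}\log T)$ times, keeping the best pair.

**Threshold models.** Let $\zeta=(\zeta_v)_v$ be nonnegative, nondecreasing functions of node sets. Draw i.i.d. thresholds $\eta_v\sim\mathrm{Exp}(1)$. Starting from $S$, repeatedly add to the current set $A'$ any $v$ with $\zeta_v(A')\ge\eta_v$. The final set does not depend on the order, and it increases with $\zeta$. Let $f(S,\zeta)$ be its expected size. For $\zeta_v(A)=x(A,v)^\top\theta$, the final set has the IC law with parameter $\theta$ (Kempe et al. 2003; see also Sellke 1983).

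For $U\subseteq\mathcal V\setminus A$, let $\varphi_A(U)$ be the expected final size when we start from $A\cup U$ and use the functions $\zeta_v(\cdot)-\zeta_v(A)$. Thus $\varphi_A(\emptyset)=|A|$. For $\pi\in\mathbb R^{\mathcal V\setminus A}$, define
$$G_A(\pi)=\sum_{U\subseteq\mathcal V\setminus A}\varphi_A(U)\prod_{v\in U}\pi_v\prod_{v\notin A\cup U}(1-\pi_v).$$

### 4.3 Online Learning Algorithm

**An exact identity.** The next lemma expresses the influence in any threshold model as an average over the true final set. It is related to the Wald identity for epidemics of Ball (1986).

**Lemma 4.1.** *Put $y_v=\zeta_v(A)-x(A,v)^\top\theta^*$ and $Z(A)=G_A\big((1-e^{-y_v})_{v\notin A}\big)$. If $A$ is the final set of $S$ under $\theta^*$, then $\mathbb E\,Z(A)=f(S,\zeta)$.*

**Linearization.** If many $y_v$ are negative, $Z(A)$ can be exponentially large. We prevent this by raising the oracle's model wherever it is far below the top of the confidence set. Given $\mathcal C$ and $\tilde\theta\in\mathcal C$, set
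$$\zeta_v(A)=\max\Big\{x(A,v)^\top\tilde\theta,\ \max_{\theta\in\mathcal C}x(A,v)^\top\theta-\frac1n\Big\}.\tag{4.1}$$
These functions are nonnegative and nondecreasing, and $f(S,\zeta)\ge f(S,\tilde\theta)$. Define
$$g(A)=\sum_{v\notin A}\big(\varphi_A(\{v\})-|A|\big)\,x(A,v),\qquad w_v(A)=\max_{\theta,\theta'\in\mathcal C}x(A,v)^\top(\theta-\theta').$$

**Lemma 4.2.** *If $\theta^*\in\mathcal C$ and $\zeta$ is given by (4.1), then every $A$ satisfies $|Z(A)|\le8n$ and*
$$\big|Z(A)-|A|-g(A)^\top(\tilde\theta-\theta^*)\big|\le23n^2\sum_{v\notin A}w_v(A)^2 .$$

The proofs are in Appendices A.6 and A.7. Neither $f(S,\zeta)$ nor $g(A)$ involves an unknown quantity. We treat them as computed exactly. Both can be approximated by simulating the threshold model.

**The Algorithm.** Let $r$ be as in Theorem 3.1, and set
$$\iota=\log(2nT^3),\qquad J=1+\big\lceil d\log_2(1+L^2n^2T^2)\big\rceil,\qquad \sigma(N)=12n\sqrt{\frac\iota N}+92n^2J\,\frac{r(N)}N .$$
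The algorithm maintains a sum of squares $q(\theta)$ of affine functions. We write its quadratic part as $\theta^\top\mathbf M\theta$.

> **Algorithm 1: Node-level Influence Maximization with Delays**
>
> **Initialization:** $q(\theta)=\|\theta\|^2/L^2$.
>
> **Repeat** the following, stopping as soon as $T$ rounds have been played.
>
> 1. Set $\mathcal C=\{\theta\in\Theta:q(\theta)\le J\}$, or $\mathcal C=\Theta$ if that set is empty. Obtain $(S,\tilde\theta)$ from the oracle and define $\zeta$ by (4.1).
> 2. For $N=1,2,4,\dots$:
>    - Play $S$ for $2N$ rounds, and compute $\hat\theta$ and $\mathbf W$ from these cascades.
>    - From the last $N$ of them, compute $\bar g=\frac1N\sum_ig(A_i)$ and $\hat u=f(S,\zeta)-\frac1N\sum_i|A_i|$.
>    - **(a)** If $\operatorname{tr}(\mathbf M^{-1}\mathbf W)\ge r(N)$, add $\|\theta-\hat\theta\|_{\mathbf W}^2/r(N)$ to $q$ and return to Step 1.
>    - **(b)** Otherwise, if $\|\bar g\|_{\mathbf M^{-1}}\ge\sigma(N)$, add $\big(\bar g^\top(\tilde\theta-\theta)-\hat u\big)^2/\sigma(N)^2$ to $q$ and return to Step 1.

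### 4.4 Terminology

An *epoch* is the period from one oracle call to the next. A *stage* is one block of $2N$ rounds within an epoch. An *update* is an execution of (a) or (b). Let $f^*=\max_{S\in\mathcal S}f(S,\theta^*)$, and let $S_j$ be the seed set of round $j$. The regret is
$$\operatorname{Reg}_\alpha(T)=\mathbb E\sum_{j=1}^T\big(\alpha f^*-f(S_j,\theta^*)\big).$$
For $\alpha=1$ this is the ordinary regret against the best seed set.

### 4.5 Regret Analysis

**Theorem 4.1.** *Suppose Assumptions 3.1, 3.2 and 4.1 hold. For every directed graph, every nonempty family $\mathcal S$ and every $T\ge2$, Algorithm 1 satisfies*
$$\operatorname{Reg}_\alpha(T)\le C\Big(nJ\sqrt{\iota T}+n^2J^{5/2}\,r(T/J)\Big).$$
*This is $\tilde{\mathcal O}\big(nd\sqrt T+n^2mB^3d^{13/6}T^{1/3}\big)$ in Case (I) and $\tilde{\mathcal O}\big(n^2mB^2d^2\sqrt T\big)$ in Case (II).*

*Proof.* **Number of epochs.** An update adds to $\mathbf M$ a matrix $\mathbf P\succeq0$ with $\operatorname{tr}(\mathbf M^{-1}\mathbf P)\ge1$. Therefore
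$$\det(\mathbf M+\mathbf P)\ge\big(1+\operatorname{tr}(\mathbf M^{-1}\mathbf P)\big)\det\mathbf M\ge2\det\mathbf M .$$
We have $\operatorname{tr}\mathbf W\le nN$, $\|\bar g\|\le n^2$ and $\sigma(N)^2\ge n^2/N$, so $\operatorname{tr}\mathbf P\le n^2T$. There are at most $T$ updates, so the eigenvalues of $\mathbf M$ stay below $L^{-2}+n^2T^2$. Comparing with the initial determinant $L^{-2d}$ shows that there are at most $J-1$ updates and at most $J$ epochs.

**The favorable event.** Call a completed stage *bad* if $\theta^*\in\mathcal C$ and one of the following fails:
$$\|\hat\theta-\theta^*\|_{\mathbf W}^2\le r(N),\tag{4.2}$$
$$\Big|\frac1N\sum_iZ(A_i)-f(S,\zeta)\Big|\le12n\sqrt{\iota/N},\tag{4.3}$$
$$\frac1N\sum_i|A_i|-f(S,\theta^*)\le n\sqrt{\iota/N}.\tag{4.4}$$
Given the past, the cascades of a stage are i.i.d. By Theorem 3.1, (4.2) fails with probability at most $T^{-2}$. By Lemmas 4.1 and 4.2 and Hoeffding's inequality, (4.3) fails with probability at most $2e^{-\iota}$. By Hoeffding's inequality again, (4.4) fails with probability at most $e^{-2\iota}$.

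Thus some stage is bad with probability at most $2/T$, which contributes at most $2n$ to the regret. Assume from now on that no stage is bad.

**Validity of the confidence sets.** We show by induction that each term of $q$ is at most 1 at $\theta^*$. This holds for the initial term. If it holds so far, then $q(\theta^*)\le J$ and $\theta^*\in\mathcal C$. A term added by (a) is then at most 1 at $\theta^*$, by (4.2).

Since $\sqrt q$ is the norm of an affine map, all $\theta,\theta'\in\mathcal C$ satisfy
$$\|\theta-\theta'\|_{\mathbf M}\le\sqrt{q(\theta)}+\sqrt{q(\theta')}\le2\sqrt J .\tag{4.5}$$
Hence $w_v(A)^2\le4J\|x(A,v)\|^2_{\mathbf M^{-1}}$. If (a) is not executed, then
$$\sum_i\sum_{v\notin A_i}w_v(A_i)^2\le4J\operatorname{tr}(\mathbf M^{-1}\mathbf W)\le4J\,r(N).$$
Averaging Lemma 4.2 over $i$ and using (4.3), we obtain
$$\big|\hat u-\bar g^\top(\tilde\theta-\theta^*)\big|\le\sigma(N).\tag{4.6}$$
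So a term added by (b) is also at most 1 at $\theta^*$. This completes the induction.

**Regret of an epoch.** Since $\theta^*\in\mathcal C$, we have $\alpha f^*\le f(S,\tilde\theta)\le f(S,\zeta)$. Suppose the stage with parameter $N$ ends without an update. Then $\|\bar g\|_{\mathbf M^{-1}}<\sigma(N)$, and (4.4)–(4.6) give
$$\alpha f^*-f(S,\theta^*)\le\hat u+\sigma(N)\le2\sqrt J\,\|\bar g\|_{\mathbf M^{-1}}+2\sigma(N)\le4\sqrt J\,\sigma(N).$$
The next stage has at most $4N$ rounds, so it costs at most $16\sqrt J\,N\sigma(N)$. The first stage of an epoch costs at most $2n$. Summing the geometric series, an epoch of $T_k$ rounds costs at most
$$2n+C\sqrt J\big(n\sqrt{\iota T_k}+n^2J\,r(T_k)\big).$$
There are at most $J$ epochs, their lengths sum to $T$, and this bound is concave and increasing in $T_k$. Jensen's inequality finishes the proof. ∎

The proof applies Theorem 3.1 to one seed set at a time. The result therefore holds even if the delay laws depend on the seed set. Appendix A.8 adapts the standard lower-bound argument for linear bandits (cf. Dani et al. 2008) to show that the leading term in Case (I) cannot be improved in general.

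**Proposition 4.1.** *Let $d\ge2$, $n\ge4d$ and $T\ge d^2$. There is an instance satisfying Assumption 3.1, with $B=1$, $L=\sqrt d$, known unit delays and a suitable family $\mathcal S$, on which every algorithm has $\operatorname{Reg}_1(T)\ge nd\sqrt T/C$ for some $\theta^*\in\Theta$.*

## 5 Conclusion

Activation times of nodes suffice for $\tilde{\mathcal O}(\sqrt T)$ regret in IC models, with polynomial dependence on the network and no knowledge of the delay laws. For independent delays, the leading term matches a lower bound that holds when the delays are known.

Several questions remain. The $T^{1/3}$ term dominates until $T$ is a large polynomial in the size of the network. The lower bound uses a structured seed family, so a cardinality constraint may allow a smaller coefficient. We give no running-time bound for the oracle or for the estimator of Case (II). Finally, we do not treat rewards with a deadline, which depend on the delay laws themselves.

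## References

Aalen OO (1989) A linear regression model for the analysis of life times. *Statistics in Medicine* 8.

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Ball F (1986) A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability* 18.

Bickel PJ (1982) On adaptive estimation. *Annals of Statistics* 10.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities*. Oxford University Press.

Chen W, Lu W, Zhang N (2012) Time-critical influence maximization in social networks with time-delayed diffusion process. arXiv:1204.3074.

Daneshmand H, Gomez-Rodriguez M, Song L, Schölkopf B (2014) Estimating diffusion network structures: Recovery conditions, sample complexity & soft-thresholding algorithm. *ICML*.

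Dani V, Hayes TP, Kakade SM (2008) Stochastic linear optimization under bandit feedback. *COLT*.

Du N, Song L, Smola A, Yuan M (2012) Learning networks of heterogeneous influence. *NeurIPS*.

Gomez-Rodriguez M, Balduzzi D, Schölkopf B (2011) Uncovering the temporal dynamics of diffusion networks. *ICML*.

Goyal A, Bonchi F, Lakshmanan LVS (2010) Learning influence probabilities in social networks. *WSDM*.

Hartman P, Stampacchia G (1966) On some non-linear elliptic differential-functional equations. *Acta Mathematica* 115.

Jiang N, Krishnamurthy A, Agarwal A, Langford J, Schapire RE (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Juditsky A, Nemirovski A, Xie L, Xie Y (2020) Convex parameter recovery for interacting marked processes. arXiv:2003.12935.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.

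Kenah E (2013) Non-parametric survival analysis of infectious disease data. *Journal of the Royal Statistical Society B* 75.

Li S, Kong F, Tang K, Li Q, Chen W (2020) Online influence maximization under linear threshold model. *NeurIPS*.

Monteiro RDC, Svaiter BF (2010) On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization* 20.

Netrapalli P, Sanghavi S (2012) Learning the graph of epidemic cascades. *SIGMETRICS*.

Pedramfar M, Aggarwal V (2023) Stochastic submodular bandits with delayed composite anonymous bandit feedback. arXiv:2303.13604.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Sellke T (1983) On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability* 20.

Srebro N, Sridharan K, Tewari A (2010) Smoothness, low noise and fast rates. *NeurIPS*.

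Vaswani S, Lakshmanan LVS, Schmidt M (2015) Influence maximization with bandits. arXiv:1503.00024.

Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.

Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*.

Yang S, Truong VA (2021) Online learning of independent cascade models with node-level feedback. arXiv:2109.02519.

Zhang Z, Chen W, Sun X, Zhang J (2022) Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077, corrected version of the AAAI paper.

## Appendix A: Proofs of Technical Lemmas

### A.1 Proof of Lemma 3.1

Condition on $\mathcal F_v$. By (3.1) and Fubini's theorem,
$$\mathbb E\int_I\phi\,d\Lambda^*=\int\phi(t)\,e^{-\Lambda^*(t)}\,d\Lambda^*(t).\tag{A.1}$$
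On $(0,\infty)$, the law of $t_v$ is $d(1-e^{-\Lambda^*})$. Away from atoms this equals $e^{-\Lambda^*}d\Lambda^*$. At an atom $t$ of size $a$, it has mass $e^{-\Lambda^*(t)}(e^a-1)$, and multiplying by $b(a)$ gives $e^{-\Lambda^*(t)}a$. So $\mathbb E[Y\phi(t_v)b(\Delta\Lambda^*(t_v))]$ also equals the right side of (A.1). ∎

### A.2 Proof of Lemma 3.2

By the mean value theorem, there is $\lambda\in[0,\frac12]$ such that
$$R(\Lambda',\psi(D))-R(\Lambda,\psi(D))=\int_I\psi(D)\,dD+Y\lambda\,\psi(D(t_v))\,\Delta D(t_v).$$
Put $c(t)=\psi(D(t))\Delta D(t)-\Psi(D(t))+\Psi(D(t-))$. Convexity gives $c(t)\ge0$. In the quadratic case, $c(t)=\frac12\Delta D(t)^2$. The chain rule for functions of bounded variation gives
$$\int_I\psi(D)\,dD=\Psi(\bar D)+\sum_{t\in I}c(t).$$
If $Y=1$, then $\bar D=D(t_v-)$. From $c(t_v)\ge0$ and $\Psi\ge0$ we get $\psi(D(t_v))\Delta D(t_v)\ge-\Psi(\bar D)$. The term containing $\lambda$ is therefore at least $-\frac12\Psi(\bar D)$, and both claims follow. ∎

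### A.3 Proof of Lemma 3.3

Fix $e=(u,v)$. Let $\ell=t_v-t_u^{-v}$ if $v\notin S$ and $t_u^{-v}<\infty$, and let $\ell=0$ otherwise. In Case (I), $\ell=\min\{\tau_e,\chi\}$ for a variable $\chi$ independent of $\tau_e$. The finite points of $\Gamma_e$ are exactly the positive finite values of $\ell$ in the first $N$ cascades.

Put $\varepsilon_e=\sup_{0<s\le\ell}|H_e^*(s)-\tilde H_e(s)|$, with an empty supremum equal to 0. The error $\varepsilon$ of node $v$ is at most $\sum_u\varepsilon_{uv}$.

By Lemma A.2, with probability at least $1-\delta/(4m)$, every interval that contains none of the first $N$ values of $\ell$ has probability at most $\lambda:=C\iota/N$. Condition on a first sample with this property.

The error at $s=\infty$ is zero. For finite $s>0$, let $a$ be the largest point of $\Gamma_e\cup\{0\}$ not exceeding $s$. The error at $s$ is $z=H_e^*((a,s])$, which vanishes if $a=s$. Write $P(s)=\mathbb P(\ell\ge s)$. If $a<s$, then
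$$\lambda\ge\mathbb P(\ell\in(a,s])\ge\mathbb P(\chi\ge s)\,\mathbb P(\tau_e>a)\,(1-e^{-z})\ge P(s)(1-e^{-z}).$$
We have $z\le(1+z)(1-e^{-z})\le2B(1-e^{-z})$, and $P$ is nonincreasing. Hence $\varepsilon_e\le2B\min\{1,\lambda/P(\ell)\}$.

For a fresh cascade, $\mathbb P(P(\ell)\le y)\le y$ for all $y\in[0,1]$. Therefore
$$\mathbb E\,\varepsilon_e\le2B\int_0^1\min\{1,\lambda/y\}\,dy\le CB\iota^2/N .$$
The last $N$ values of $\varepsilon_e$ are i.i.d. in $[0,B]$. By Lemma A.1, their sum is at most $CB\iota^2$ with probability at least $1-\delta/(4m)$. Sum over the edges and take a union bound. ∎

### A.4 Proof of Lemma 3.4

Condition on the first $N$ cascades, and fix a node $v$ of in-degree $k\ge1$. We prove a bound for all families $H=(H_{uv})_u$ of nonnegative measures on the grids with total mass at most $B$. Let $D$ be the induced hazard minus $\Lambda^{\tilde h}$. Set
$$\xi(D)=Q(D)/8+R(\Lambda^*,D),$$
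with all terms equal to zero when $v\in S$.

We have $|D|,|\Delta D|\le B$, so $Q\le2B^2$ and $|\xi|\le3B^2$. Moreover,
$$|\xi(D)-\xi(D')|\le3B\sup_t|D(t)-D'(t)|.\tag{A.2}$$

**A fixed $H$.** By Lemma 3.1, $\mathbb E\xi=\mathbb EQ/8$. Write $b^*=b(\Delta\Lambda^*(t_v))$. The Cauchy–Schwarz inequality gives
$$R(\Lambda^*,D)^2\le2B\int_ID^2\,d\Lambda^*+2Yb^*D(t_v)^2 .$$
Apply Lemma 3.1 with $\phi=D^2$. Then use $D(t_v)=\bar D+\Delta D(t_v)$ on $\{Y=1\}$, and apply Lemma 3.1 with $\phi=(\Delta D)^2$. This yields
$$\mathbb E\,R(\Lambda^*,D)^2\le4B\,\mathbb E[Yb^*D(t_v)^2]\le8B\Big(\mathbb E\bar D^2+\mathbb E\int_I(\Delta D)^2d\Lambda^*\Big)\le8B^2\,\mathbb EQ .$$
Thus $\mathbb E\xi^2\le CB^2\,\mathbb E\xi$. By Lemma A.1 and the AM–GM inequality, with probability at least $1-e^{-a}$,
$$\sum_i\xi_i(D)\ge\tfrac N2\,\mathbb E\xi(D)-CB^2a .\tag{A.3}$$

**Chaining.** For $j\ge0$, let $\epsilon_j=2^{-j}N^{-1/3}$. Obtain $H^j$ by rounding each distribution function $H_{uv}(\cdot)$ down to a multiple of $\epsilon_j/k$. Let $D^j$ be the corresponding difference of hazards. Then $\sup_t|D-D^j|\le\epsilon_j$, and $H^j$ determines $H^{j-1}$.

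The family $H^j$ places at most $kB/\epsilon_j$ equal masses on at most $k(N+1)$ sites. It therefore takes at most $\exp(kB\iota/\epsilon_j)$ values. Put $a_j=3kB\iota/\epsilon_j$.

Apply (A.3) with $a=a_0$ to every $H^0$. For every $j\ge1$ and every $H^j$, apply Hoeffding's inequality and (A.2) to $\xi(D^j)-\xi(D^{j-1})$, with failure probability $e^{-a_j}$. The total failure probability is at most $\sum_{j\ge0}e^{-2^{j+1}\iota}\le\delta/(2n)$. Outside this event, the centered increments sum to at least
$$-\sum_{j\ge1}CB\epsilon_j\sqrt{Na_j}\ \ge\ -CB^{3/2}\sqrt{k\iota}\,N^{1/3}.$$
Since $\xi(D^j)\to\xi(D)$ uniformly, every $H$ satisfies
$$\sum_i\xi_i(D)\ge N\big(\mathbb E\xi(D)-\tfrac12\mathbb E\xi(D^0)\big)-CkB^3\iota N^{1/3}.$$
Finally, $Q(D^0)\le2Q(D)+2Q(D-D^0)\le2Q(D)+10\epsilon_0^2$. The first term on the right is therefore at least $-N\epsilon_0^2=-N^{1/3}$. Sum over $v$, using that the in-degrees add up to $m$. ∎

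### A.5 Proof of Lemma 3.5

Fix $v$ of in-degree $k\ge1$, and write $F^*=F_v^*$. For any law $F$ on $(0,\infty]^k$, put
$$\phi_F(s)=\psi\big(\log\bar F(s)-\log\bar F^*(s)\big),$$
with $\psi(-\infty)=-1$. The contribution of $v$ to $\operatorname{gap}(h^*)$ is at most
$$\Xi=\sup_F\Big|\sum_iR\big(\Lambda^*,\phi_F(s(\cdot))\big)\Big| .$$

**Symmetrization.** Let $\mu^+$ be the image under $t\mapsto s(t)$ of $\Lambda^*$ restricted to $I$. Let $\mu^-$ put mass $Yb(\Delta\Lambda^*(t_v))$ at $s(t_v)$. Both are zero if $v\in S$. Each summand of $\Xi$ equals $\int\phi_F\,d(\mu^+-\mu^-)$.

Both measures have mass at most $B$. By Lemma 3.1 they have the same mean $\nu$. By (3.1) and (A.1),
$$\nu\{s:\bar F^*(s)\le y\}\le By .\tag{A.4}$$
For either sign, draw $X_i$ from $\mu_i^\pm/B$, sending the missing mass to an extra point where every $\phi_F$ vanishes. The $X_i$ are i.i.d., with law $\nu/B$ away from that point. Jensen's inequality and symmetrization with independent uniform signs $\omega_i$ give
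$$\mathbb E\,\Xi\le4B\;\mathbb E\sup_F\Big|\sum_i\omega_i\phi_F(X_i)\Big| .$$

**Stratification.** Let $\mathcal K_j=\{i:2^{-j-1}<\bar F^*(X_i)\le2^{-j}\}$. By (A.4), $\mathbb E|\mathcal K_j|\le2^{-j}N$. The strata with $j>\log_2N$ together contain at most one point in expectation.

Fix the $X_i$ and an index $0\le j\le\log_2N$. We cover the class on $\mathcal K_j$ by Maurey's sampling argument (Pisier 1981). Let $F'$ be the empirical law of $l$ draws from $F$. By Lemma A.1 and a union bound, some outcome satisfies
$$\Big|\sqrt{\bar F'(X_i)}-\sqrt{\bar F(X_i)}\Big|\le C\sqrt{\iota/l}\qquad\text{for all }i\in\mathcal K_j .$$
Because $\psi$ is clipped, $\phi_F(X_i)$ is a $C2^{j/2}$-Lipschitz function of $\sqrt{\bar F(X_i)}$. So $l=\lceil C2^j\iota/\epsilon^2\rceil$ draws give error at most $\epsilon$.

A draw matters only through the set of points $X_i$ that it exceeds in every coordinate. There are at most $(N+1)^k$ such sets. The logarithm of the sup-norm covering number is therefore at most $Ck2^j\iota^2/\epsilon^2$ for $\epsilon\le1$. Lemma A.3 with $a=1/N$ gives
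$$\mathbb E_\omega\sup_F\Big|\sum_{i\in\mathcal K_j}\omega_i\phi_F(X_i)\Big|\le C\Big(1+\iota^2\sqrt{k\,2^j|\mathcal K_j|}\Big).$$
Taking expectations and summing over $j$, we obtain $\mathbb E\,\Xi\le CB\iota^3\sqrt{kN}$.

Changing one cascade changes $\Xi$ by at most $4B$. By the bounded-differences inequality, $\Xi\le CB\iota^3\sqrt{kN}$ with probability at least $1-\delta/n$. Sum over $v$. ∎

### A.6 Proof of Lemma 4.1

Write $z_v(A)=x(A,v)^\top\theta^*$. First suppose that $\zeta\ge z$ everywhere, and run both threshold models with the same thresholds.

The final set under $z$ equals $A$ exactly when two events hold. The first is that the process confined to $A$ activates all of $A$, which involves only thresholds in $A$. The second is that $\eta_v>z_v(A)$ for all $v\notin A$. Given this final set, the variables $\eta_v-z_v(A)$, $v\notin A$, are thus i.i.d. $\mathrm{Exp}(1)$.

The set $U=\{v\notin A:\eta_v\le\zeta_v(A)\}$ then contains each $v\notin A$ independently with probability $1-e^{-y_v}$. The final set under $\zeta$ contains $A\cup U$, so it is obtained by continuing from $A\cup U$. Given $A$ and $U$, the remaining variables $\eta_v-\zeta_v(A)$ are again i.i.d. $\mathrm{Exp}(1)$. The conditional expected size is therefore $\varphi_A(U)$. This proves the identity when $\zeta\ge z$.

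For general $\zeta$, add a constant $a\ge0$ to every $\zeta_v$. This leaves $\varphi_A$ unchanged and replaces $y_v$ by $y_v+a$. So $\mathbb E\,Z(A)$ becomes a polynomial in $e^{-a}$.

By memorylessness, $f(S,\zeta+a)$ is the influence under $\zeta$ when each node is independently added to the seeds with probability $1-e^{-a}$. It is also a polynomial in $e^{-a}$. The two polynomials agree for all large $a$ by the first part, so they agree at $a=0$. ∎

### A.7 Proof of Lemma 4.2

Write $w_v=w_v(A)$. By (4.1) and $\theta^*\in\mathcal C$, we have $y_v\ge-1/n$ and $|y_v|\le w_v$. Also
$$0\le y_v-x(A,v)^\top(\tilde\theta-\theta^*)\le(w_v-1/n)_+\le nw_v^2/4 .\tag{A.5}$$
Let $\pi_v=1-e^{-y_v}$. Since $y_v\ge-\frac12$, we have $\pi_v^2\le e\,w_v^2$ and $|\pi_v-y_v|\le w_v^2$.

For $a\in[0,1]$,
$$|a\pi_v|+|1-a\pi_v|\le2e^{1/n}-1\le e^{2/n}.$$
So the weights in $G_A(a\pi)$ have total absolute value at most $e^2<8$. As $0\le\varphi_A\le n$, we get $|Z(A)|\le8n$. In the same way, the mixed second derivatives of $G_A$ at $a\pi$ are at most $16n$ in absolute value. The pure second derivatives vanish.

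Put $\gamma_v=\varphi_A(\{v\})-|A|\in[0,n]$. Taylor's theorem gives
$$\Big|Z(A)-|A|-\sum_{v\notin A}\gamma_v\pi_v\Big|\le8n\Big(\sum_{v\notin A}|\pi_v|\Big)^2\le8e\,n^2\sum_{v\notin A}w_v^2 .$$
By (A.5), replacing each $\pi_v$ with $x(A,v)^\top(\tilde\theta-\theta^*)$ adds an error of at most $(n+n^2/4)\sum_vw_v^2$. Finally, $8e\,n^2+n+n^2/4\le23n^2$ for $n\ge2$. ∎

### A.8 Proof of Proposition 4.1

Let $k=d-1$, and let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^d$. The graph has sources $(j,\pm)$ for $1\le j\le k$, one hub, and $n-2k-1\ge n/2$ leaves. The edge from $(j,\pm)$ to the hub has feature $(\mathbf e_0\pm\mathbf e_j)/(4k)$. The edge from the hub to each leaf has feature $\mathbf e_0$. Take $\Theta=\{1\}\times[-1,1]^k$.

A feasible seed set contains one source from each pair, so it is a sign vector $s\in\{\pm1\}^k$. The hub becomes active with probability $1-e^{-z}$, where
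$$z=\frac14+\frac1{4k}\sum_{j=1}^ks_j\theta_j^* .$$
Draw $\theta_1^*,\dots,\theta_k^*$ independently and uniformly from $\{\pm\epsilon\}$, with $\epsilon=k/(4\sqrt T)\le\frac14$. Then $z\in[\frac3{16},\frac5{16}]$. Each wrong sign lowers $z$ by $\epsilon/(2k)$ and lowers the expected reward by at least $n\epsilon/(Ck)$.

The feedback depends on $\theta^*$ only through the state of the hub, a Bernoulli variable with variance at least $1/8$. Flipping one coordinate of $\theta^*$ therefore gives a Kullback–Leibler divergence of at most $8(\epsilon/2k)^2=1/(8T)$ per round. By the chain rule and Pinsker's inequality, the two laws of the full history are within $1/4$ in total variation.

Hence each sign is wrong in each round with probability at least $3/8$. The average regret is at least $\frac38\,Tk\cdot n\epsilon/(Ck)$, which is of order $nd\sqrt T$. ∎

### A.9 Auxiliary Lemmas

Hoeffding's inequality, the bounded-differences inequality and symmetrization are used in their standard forms (Boucheron et al. 2013). We also use the following results.

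**Lemma A.1 (Bernstein's inequality; Boucheron et al. 2013).** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with $|\xi_i|\le c$, and let $a>0$. For either sign, with probability at least $1-e^{-a}$,*
$$\pm\sum_i(\xi_i-\mathbb E\xi_1)\le\sqrt{2Na\,\mathbb E\xi_1^2}+ca .$$

**Lemma A.2 ($\epsilon$-nets for intervals; Blumer et al. 1989).** *Take $N$ i.i.d. points on the extended real line, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, every interval containing none of the points has probability at most $C\log(2N/\delta')/N$.*

**Lemma A.3 (Dudley's bound in truncated form; Srebro et al. 2010).** *Let $\mathcal Z\subseteq[-1,1]^l$ have sup-norm covering numbers $\mathcal N(\epsilon)$, and let $\omega_i$ be independent uniform signs. For every $a\in(0,1]$,*
$$\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_{i=1}^l\omega_iz_i\Big|\le C\Big(al+\sqrt l\int_a^1\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon\Big).$$
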